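# A Canonical Form and a Polylogarithmic Update Algorithm for Simultaneous Buffer and Wire Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study continuous buffer and wire sizing under the Elmore delay model, where the cost is a weighted sum of sink delays plus an optional area term. We first determine how the optimal cost depends on the driver resistance $R$ when sizes have no bounds. Its derivative is always a Stieltjes function of $R$, and every Stieltjes function is a limit of such derivatives. Hence, as $R$ varies over a factor $\rho$, the optimal cost of any interconnect is given to relative error $\epsilon$ by an affine function plus $O(\log\rho\,\log(1/\epsilon))$ logarithms.

We then present a deterministic algorithm that keeps a tree optimally sized while it is edited. For at most $N$ components and sinks, with coefficients in $[1/K,K]$, each edit and each query for the optimal cost or an optimal size takes time polynomial in $\log(NK/\epsilon)$. The sink weights and the branching structure stay fixed. Zero area and fringing coefficients are allowed if the optimal sizes lie in $[1/K,K]$. Under the same assumptions, a hierarchically described tree can be sized in time polynomial in the length of its description and in $\log(K/\epsilon)$. With bounds on the sizes, the algorithms give $(1+\epsilon)$-optimal solutions at an extra cost polynomial in $1/\epsilon$, and we prove that delay models then need $\Omega(\epsilon^{-1/3})$ bits.

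**Index Terms**—Buffer sizing, delay models, incremental optimization, interconnect, wire sizing.

## I. INTRODUCTION

Interconnect delay largely determines the speed of a VLSI circuit, and sizing buffers and wires is a basic way to reduce it. An interconnect is rarely sized only once. Its driver is changed, its loads move, and buffers are tried in different places. After each change the designer needs the best delay that resizing can achieve.

Cong and Leung [2] introduced the greedy wire sizing algorithm (GWSA) for weighted sink delay. It was adapted to continuous widths in [3] and analyzed in [4]. Weighted delay plus area is also the subproblem solved when general circuits are sized by Lagrangian relaxation [5], [8].

Chu and Wong [1] gave the first polynomial time algorithm, SBWS, for a buffered wire with fringing capacitance. They observed that the optimal solutions form a monotone one-parameter family, which can be searched by bisection. They proved a quadratic time bound and extended the method to trees without a time bound. They asked for a better analysis and for a way to handle size bounds.

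Two other lines of work are relevant. The first seeks formulas for the optimal delay. A closed form is known for a uniform buffered wire without fringing capacitance [6], and estimation models for optimized wires were developed in [7]. These do not cover arbitrary trees to arbitrary precision. The second is general convex optimization, which gives nearly linear time for closely related problems, namely matrix balancing [9] and programs of small treewidth [10]. We therefore do not regard nearly linear time for a single solve as the main issue. These methods work on the whole instance, and to our knowledge no sublinear bound was known for re-optimizing to high precision after a change.

Such a bound cannot come from locality. In a chain of identical buffers, doubling the load multiplies half of the optimal sizes by at least $\sqrt2$. Instead, we show that an optimally sized piece of interconnect has a short description, whatever it contains. The contributions are as follows.

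- We characterize the optimal cost, without size bounds, as a function of the driver resistance. Up to limits and additive constants, every tree is equivalent to a parallel connection of buffer chains (Theorem 1). This is an analog, for optimized interconnects, of Foster's canonical form for passive networks [11].
- We maintain the optimal sizing of a tree in time polynomial in $\log(NK/\epsilon)$ per edit or query. The coefficients lie in $[1/K,K]$, there are no size bounds, and the sink weights and branching structure are fixed (Theorem 2).
- Under the same assumptions, we size trees with exponentially many components in time polynomial in their hierarchical descriptions (Theorem 3).
- We handle size bounds at a cost polynomial in $1/\epsilon$, and show that bounds rule out short delay models (Theorems 4 and 5).

Several tools are borrowed. Studying a fixed point through an iteration that preserves a complex domain or an operator order is familiar from free probability [12] and matrix means [13]. Turning analyticity into fast approximation is the theme of [14]. We use heavy paths [15], the recomputation scheme of dynamic expression trees [16], and hierarchical descriptions in the spirit of [21]. The new ingredient is that optimal sizes are analytic in a sector whose opening does not depend on the circuit.

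Section II formulates the problem. Section III derives the canonical form, and Section IV presents the algorithm. Section V gives the extensions, and Section VI concludes. Most lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

An interconnect tree joins a source to sinks, which are its leaves. Each edge of the tree is a nonempty sequence of *components*, each a buffer or a wire segment. Each sink has a positive load capacitance and a positive weight.

Component $i$ has size $x_i>0$ and resistance $\hat r_i/x_i$. Let $r_i$ be $\hat r_i$ times the total weight of the sinks below $i$. Likewise, let $R$ be the driver resistance times the total weight of all sinks. A segment has capacitance $c_ix_i+2g_i$, where $2g_i$ is its fringing capacitance. A buffer has input capacitance $c_ix_i$ and a fixed parasitic load $g_i$ at its output. The price per unit size is $a_i$. We assume $r_i,c_i>0$ and $g_i,a_i\ge0$. The model of [1] has $a_i=0$, and $g_i=0$ for buffers.

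Let $R_i$ be the weighted resistance seen from the input of component $i$, and let $C_i$ be the capacitance seen from its output. These propagate as follows.

| Component | Resistance at its output | Capacitance at its input |
|---|---|---|
| buffer | $r_i/x_i$ | $c_ix_i$ |
| segment | $R_i+r_i/x_i$ | $C_i+c_ix_i+2g_i$ |

At a branch point the capacitances add, and all branches see the same resistance. Let $C_0$ be the capacitance seen by the source. Apart from a nonnegative constant, the weighted Elmore delay plus the area cost is

$$D(x)=RC_0+\sum_i\Big(\frac{r_i}{x_i}(C_i+g_i)+a_ix_i\Big).\tag{1}$$

The problem is to minimize $D$. Note that $\partial D/\partial\log x_i=P_i-Q_i$, where

$$P_i=x_i(c_iR_i+a_i),\qquad Q_i=r_i(C_i+g_i)/x_i.\tag{2}$$

Our structural results hold more generally. A *network of degree $p\ge1$* is a function

$$\Phi=\sum_t b_t\big(x_{v(t)}/x_{u(t)}\big)^{\kappa_t},\qquad b_t>0,\quad 0<\kappa_t\le p.\tag{3}$$

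Each term is viewed as an arc from $u(t)$ to a different node $v(t)$. Some nodes are *ports* with prescribed positive values. The others are *free*, and we require each free node to lie on a directed path from a port to a port. The network is *simple* if all $\kappa_t=1$.

The path condition makes the sublevel sets of $\Phi$ compact, and makes $\Phi$ strictly convex in the logarithms of the free sizes. So the minimizer is unique and is the only stationary point.

Expanding (1) gives a simple network with ports of values $1/R$ and $1$. The Lagrangian subproblem for a general circuit [5] is also a simple network when its multipliers are positive.

Throughout, $0<\epsilon\le1/2$. Time is the number of arithmetic operations, including elementary functions.

## III. THE CANONICAL FORM

In this section, we let the ports take complex values. We show that the optimal sizes never leave the sector spanned by the ports, and derive the canonical form from this.

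Consider a network of degree $p$ with $k$ ports. Let $z\in\mathbb R^k$ hold the logarithms of the port values, and let $y_j(z)$ be the logarithm of the optimal size of free node $j$.

**Lemma 1:** Each $y_j$ extends holomorphically to
$$\Omega=\{z\in\mathbb C^k:\ \max_h\operatorname{Im}z_h-\min_h\operatorname{Im}z_h<\pi/p\},$$
and on $\Omega$,
$$\min_h\operatorname{Im}z_h\le\operatorname{Im}y_j(z)\le\max_h\operatorname{Im}z_h.$$
On $\mathbb R^k$, $y_j$ is 1-Lipschitz in the maximum norm.

A *Stieltjes function* is a finite function on $(0,\infty)$ of the form

$$S(R)=\sigma+\int_{[0,\infty)}\frac{d\nu(t)}{R+t},\tag{4}$$

where $\sigma\ge0$ and $\nu$ is a nonnegative measure. We use two classical facts.

- A nonnegative function on $(0,\infty)$ is Stieltjes if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}S(R)\le0$ for $\operatorname{Im}R>0$ [17, Theorem 3.2].
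- A finite pointwise limit of Stieltjes functions is Stieltjes [18, Theorem 2.2].

The next lemma is a standard kind of quadrature estimate.

**Lemma 2:** Let $S$ be a Stieltjes function, $R_*>0$ and $\rho\ge2$. There is a function $\tilde S$ of the form (4), whose measure consists of $O(\log\rho\,\log(1/\epsilon))$ atoms, such that $|\tilde S-S|\le\epsilon S$ on $[R_*,\rho R_*]$. The implied constant is absolute.

Now take a simple network in which one port has value $1/R$ and only outgoing arcs. Fix the other ports, and let $F(R)=\min\Phi$. Here $R$ may be a driver resistance. It may also be a common price on area, in which case $F$ describes the tradeoff between area and weighted delay.

**Theorem 1:** For every such network, and in particular for every interconnect tree without size bounds, the following hold.

1. The derivative $F'$ and all optimal sizes are Stieltjes functions of $R$.
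2. For $R_*>0$ and $\rho\ge2$, there are $q=O(\log\rho\,\log(1/\epsilon))$ and nonnegative numbers $\sigma,\nu_h,t_h$ such that
$$F(R_*)+\sigma(R-R_*)+\sum_{h=1}^{q}\nu_h\log\frac{R+t_h}{R_*+t_h}\tag{5}$$
approximates $F$ to relative error $\epsilon$ on $[R_*,\rho R_*]$. Its derivative approximates $F'$ to the same relative error.

Conversely, a function on $(0,\infty)$ is a pointwise limit of derivatives $F'$ of interconnect trees if and only if it is Stieltjes. Parallel chains of identical buffers, with suitable loads and area prices, suffice.

*Proof:* For $R\notin(-\infty,0]$, give the distinguished port the logarithm $-\operatorname{Log}R$. The other ports are real, so Lemma 1 applies with $p=1$. If $\operatorname{Im}R>0$, then $\operatorname{Im}y_j\in[-\arg R,0]$, and so $\operatorname{Im}x_j\le0$. Hence every optimal size is Stieltjes.

By stationarity, $F'(R)=\sum_t b_tx_{v(t)}$, where the sum is over the arcs leaving the distinguished port. This is Stieltjes too, which proves part 1. For part 2, apply Lemma 2 to $F'$ and integrate from $R_*$. The error is at most $\epsilon(F(R)-F(R_*))\le\epsilon F(R)$.

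For the converse, necessity follows from part 1 and closure under limits. For sufficiency, we use the chain familiar from logical effort [20]. Take $m$ buffers with $r_i=c_i=1$ and $g_i=0$, driving a sink of weight 1 and load $\nu^{m+1}$. Give the first buffer price $t$ and the others price 0. The cost is
$$(R+t)x_1+\frac{x_2}{x_1}+\dots+\frac{\nu^{m+1}}{x_m}.$$
By the inequality of arithmetic and geometric means, its minimum is $(m+1)\nu(R+t)^{1/(m+1)}$. As $m\to\infty$, the derivative tends locally uniformly to $\nu/(R+t)$.

A constant $\sigma$ is the limit of $\sigma t/(R+t)$ as $t\to\infty$, and the costs of chains joined at the source add. Applying Lemma 2 on growing intervals completes the proof. ∎

Part 1 strengthens the monotonicity found in [1]. Optimal sizes do not increase with $R$, and their derivatives of all orders alternate in sign.

## IV. THE UPDATE ALGORITHM

In this section, we cut a tree into nested blocks and store a small table for each block. We show how to compute a table from the tables of at most two smaller blocks, so that an edit changes few tables.

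Let $N\ge2$ bound the number of components plus sinks at all times. For $K\ge2$, call a tree *$K$-regular* if $R$, all loads, and all $r_i,c_i,g_i,a_i$ lie in $[1/K,K]$. We assume this throughout the section and write $\ell=\log(NK/\epsilon)$.

For use in Section V, we allow any component to carry an additional penalty

$$\eta\big((x_i/U_i)^p+(L_i/x_i)^p\big),\qquad \eta>0,\quad L_i,U_i\in[1/K,K].\tag{6}$$

When there are no penalties, $p=1$.

A *block* has an input and an output, and is built by three rules.

1. A component is a block.
2. Connecting the output of $A$ to the input of $B$ gives the *series* block $AB$.
3. Attaching a sink of load $\lambda$ to the output of $A$ gives the *shunt* block $A[\lambda]$. The input of $A$ serves as both its input and its output.

Every tree is a block with a sink attached to its output. To see this, choose a path from the source to a sink, and list its components and its side branches, the latter as shunts.

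Drive a block $A$ with resistance $R$, load its output with $C$, and minimize (1) plus the penalties over the sizes in $A$. At the optimum, let $\mathcal C_A(R,C)$ be the capacitance at the input, $\mathcal R_A(R,C)$ the resistance at the output, and $\mathcal E_A(R,C)$ the sum over $i$ in (1). We call these the *responses* of $A$.

SBWS propagates both resistance and capacitance from the sink end, and the analysis in [1] allows errors to grow exponentially with the number of components. We prescribe $R$ at one end and $C$ at the other, which makes the responses Lipschitz. Their logarithms can be tabulated by the following lemma.

**Lemma 3:** Let $u$ be real on $\mathbb R^d$, and holomorphic with $|\operatorname{Im}u|\le\pi/2$ where all $|\operatorname{Im}z_h|<\pi/(4p)$. Take a real box with sides at most $1/(2p)$, and let $M\ge2$. Interpolate, with degree $M$ in each variable, data at the Chebyshev points that differ from $u$ by at most $\omega$. The error on the box is at most
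$$M^d\omega+13dM^{d-1}3^{-M}.$$

Let $n_A$ be the number of components and sinks in $A$, and put
$$X=6NK^4,\qquad Z=3KX,\qquad\gamma=X^{-4},\qquad J_A=[1/Z,\ (N-n_A+1)Z].$$

**Lemma 4:** As functions of $(\log R,\log C)$, the logarithms of $\mathcal C_A,\mathcal R_A,\mathcal E_A$ satisfy the hypotheses of Lemma 3. They are Lipschitz in the maximum norm with constants $1,1,2$. If $R,C\in J_A$, then all optimal sizes lie in $[1/X,X]$, and
$$\frac1Z\le\mathcal C_A\le C+n_AZ,\qquad \frac1Z\le\mathcal R_A\le R+n_AZ,\qquad\Big|\frac{\partial\log\mathcal C_A}{\partial\log R}\Big|\le1-\gamma.$$

The responses of a shunt $A[\lambda]$ are $C+\mathcal C_A(R,\lambda)$, $R$, and $\mathcal E_A(R,\lambda)$. Those of a series block are given by the next lemma.

**Lemma 5:** For $R,C\in J_{AB}$, the equations
$$R'=\mathcal R_A(R,C'),\qquad C'=\mathcal C_B(R',C)\tag{7}$$
have a unique solution in $J_B\times J_A$. The optimum of $AB$ consists of the optimum of $A$ at $(R,C')$ and that of $B$ at $(R',C)$. Hence
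$$\mathcal C_{AB}=\mathcal C_A(R,C'),\qquad\mathcal R_{AB}=\mathcal R_B(R',C),\qquad\mathcal E_{AB}=\mathcal E_A(R,C')+\mathcal E_B(R',C).$$

*Proof:* By Lemma 4, $\mathcal C_B(\cdot,C)$ maps $J_B$ into $J_A$, and $\mathcal R_A(R,\cdot)$ maps $J_A$ into $J_B$. In logarithmic coordinates their composition $\varphi$ is $(1-\gamma)$-Lipschitz, so it has a unique fixed point.

At that point, every component sees the same $R_i$ and $C_i$ in $AB$ as in its own block. By (2), the combined solution is stationary, hence optimal. ∎

Fix an integer $M\ge\max(15,\ell)$, and let $\delta=2^{-M}$. The *table* of $A$ divides $(\log J_A)^2$ into $O(p^2\ell^2)$ cells with sides at most $1/(2p)$. At the $(M+1)^2$ Chebyshev points of each cell, it stores the logarithms of the three responses, rounded to within $\delta$. So each entry has $O(M)$ bits.

A *lookup* evaluates an interpolant to within $\delta$, in $O(M^2)$ time. A table has *error* $\omega$ if all lookups are within $\omega$ of the true logarithms.

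The table of a single component is filled by bisection on its size, and that of a shunt by lookups. The table of $AB$ is filled using Lemma 5, with (7) solved by the function in Fig. 1.

```
FUNCTION JOIN(A, B, R, C)
1. [lo, hi] := log J_B
2. while hi - lo > delta do
3.     s := (lo + hi)/2
4.     t := lookup of log C_B at (exp s, C), clipped to log J_A
5.     if lookup of log R_A at (R, exp t) > s
6.         then lo := s else hi := s
7. return (R', C') := (exp s, exp t)
```

*Fig. 1. The function that solves (7) from two tables.*

**Lemma 6:** Let $\Gamma=12M^2/\gamma$. If the tables of $A$ and $B$ have error $\omega\ge\delta$, then JOIN finds $\log R'$ and $\log C'$ to within $4\omega/\gamma$, and the tables of $AB$ and $A[\lambda]$ have error $\Gamma\omega$. The table of a component has error $\Gamma\delta$. Each table takes $O(p^2\ell^2M^5)$ time to compute.

Suppose the tree is a block $A$ followed by a sink of load $\lambda$, and $A$ is given by an expression of height at most $H$, where $1\le H\le N^{O(1)}$. By Lemma 6, all tables have error $\omega=\Gamma^{H+1}\delta$. The value of $D$ at the optimum is $R\,\mathcal C_A(R,\lambda)+\mathcal E_A(R,\lambda)$, so two lookups give its logarithm to within $\omega$.

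To find one optimal size, descend the expression from the pair $(R,\lambda)$. At a series block, call JOIN and continue with $(R,C')$ or $(R',C)$. At a shunt, replace $C$ by its load. At the component, solve for the size by bisection. The pairs always remain in the ranges of the tables.

The exact $R'$ and $C'$ are positive combinations of $1$, $R$, $C$, and the optimal sizes and their reciprocals. By Lemma 1, their logarithms are 1-Lipschitz in $(\log R,\log C)$. So each step adds at most $4\omega/\gamma$ to the error, and the final error in $\log x_i$ is at most
$$5H\,\Gamma^{H+1}2^{-M}/\gamma.$$
Since $\log\Gamma=O(\ell+\log M)$, this is at most $\epsilon/2$ for a suitable

$$M=O(H\ell).\tag{8}$$

It remains to keep $H$ small. Decompose the tree into paths, always continuing into a branch with the most sinks [15]. A route from the source to a sink then meets $O(\log N)$ paths. Store the components and shunts of each path as the leaves of an AVL tree whose internal nodes are series blocks. This gives $H=O(\log^2N)$.

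An *edit* changes $R$, one load, or the coefficients of one component, or it inserts or deletes one component on an edge, leaving that edge nonempty. It does not affect the path decomposition. It modifies $O(\log N)$ nodes in each of $O(\log N)$ AVL trees, and we recompute their tables from the bottom up. By Lemma 6 and (8), this takes $O(p^2\ell^7\log^{12}N)$ time. Taking $p=1$, we have proved the following.

**Theorem 2:** Consider a tree without size bounds that remains $K$-regular and has at most $N$ components and sinks. Its sink weights and branching structure are fixed. After $N\ell^{O(1)}$ preprocessing time, where $\ell=\log(NK/\epsilon)$, each of the following takes deterministic worst-case time $\ell^{O(1)}$:

- performing an edit;
- reporting the optimal cost to relative error $\epsilon$;
- reporting the optimal size of any given component to relative error $\epsilon$.

For example, the benefit of inserting a buffer, with the whole tree resized, can be evaluated at each of $N$ candidate positions in total time $N\ell^{O(1)}$.

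## V. EXTENSIONS

In this section, we treat zero coefficients, hierarchical descriptions and size bounds.

Call a tree *weakly $K$-regular* if it meets the conditions of $K$-regularity except that some $a_i$ and $g_i$ may be zero. This covers pure delay minimization as in [1].

**Lemma 7:** In a weakly $K$-regular tree, replace every zero $a_i$ and $g_i$ by $\xi=\epsilon^2/(144N^4K^6)$. On sizes in $[1/K,K]$, this increases $D$ by a factor of at most $1+\epsilon/4$. If the original optimal sizes lie in $[1/K,K]$, then the logarithms of the optimal cost and of all optimal sizes change by at most $\epsilon/4$.

The new tree is $(1/\xi)$-regular, and $\log(1/\xi)=O(\ell)$. So, after rescaling $\epsilon$, Theorem 2 also holds for weakly $K$-regular trees, for every query made while the optimal sizes lie in $[1/K,K]$.

Next, a *hierarchical description* is a list of $G$ definitions. Each defines a block by one of the three rules, using earlier blocks. The last block is terminated by a sink. Copies of a block have identical coefficients, including the weighted resistances $r_i$. For instance, a uniform wire with $2^d$ segments needs $O(d)$ definitions, and so does a symmetric clock tree of depth $d$ with equal sink weights.

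We compute one table per definition. Taking $N=2^G$ and $H=G$ in (8) gives the next theorem.

**Theorem 3:** Let a tree without size bounds be given by $G$ definitions. Suppose it is $K$-regular, or weakly $K$-regular with optimal sizes in $[1/K,K]$. Then its optimal cost, and the optimal size of any component specified by its position in the hierarchy, can be computed to relative error $\epsilon$ in time polynomial in $G$ and $\log(K/\epsilon)$.

Finally, we impose bounds on the sizes, as proposed in [1].

**Theorem 4:** Suppose the tree is weakly $K$-regular and each size must satisfy $L_i\le x_i\le U_i$, where $1/K\le L_i\le U_i\le K$. The operations of Theorems 2 and 3 can be performed with an additional time factor $(\ell/\epsilon)^{O(1)}$, with the following guarantee. The reported cost has relative error at most $\epsilon$, and the reported sizes together form a feasible solution whose cost is at most $1+\epsilon$ times the optimum.

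*Proof:* It suffices to achieve error $O(\epsilon)$. By the first assertion of Lemma 7, we may enlarge $K$ and assume that the tree is $K$-regular. On feasible sizes, $K^{-3}\le D\le3N^2K^4$. Let $D^*$ be the constrained optimum.

Replace the bounds by the penalties (6), with
$$\eta=\frac{\epsilon}{2NK^3},\qquad p=\Big\lceil\frac1\epsilon\ln\frac{12N^3K^7}{\epsilon}\Big\rceil=O(\ell/\epsilon).$$
At a feasible point the penalties total at most $2N\eta\le\epsilon D^*$. So the penalized optimum $x^\circ$ has penalized cost at most $(1+\epsilon)D^*\le6N^2K^4$. In particular, $(x_i^\circ/U_i)^p$ and $(L_i/x^\circ_i)^p$ are at most $12N^3K^7/\epsilon$. Thus $x_i^\circ$ is within a factor $e^\epsilon$ of $[L_i,U_i]$.

The algorithm of Section IV finds $D(x^\circ)$ and each $x_i^\circ$ to within a factor $e^\epsilon$. Clip each computed size to its interval. The resulting feasible solution $\hat x$ is within a factor $e^{2\epsilon}$ of $x^\circ$ in each coordinate. Each term of $D$ involves at most two sizes, so
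$$D^*\le D(\hat x)\le e^{4\epsilon}D(x^\circ)\le e^{4\epsilon}(1+\epsilon)D^*.$$
This proves both guarantees. Lemma 6 gives the time. ∎

Without bounds, Theorem 1 describes $F$ on $[1,4]$ by $O(\log(1/\epsilon))$ numbers. With bounds, no comparably short description exists.

**Theorem 5:** Any encoding from which $F(R)$ can be recovered to relative error $\epsilon$ for all $R\in[1,4]$, for every tree with size bounds in $[1/2,1]$, needs $\Omega(\epsilon^{-1/3})$ bits in the worst case.

*Proof:* Join $n$ branches at the source. Each is one buffer with cost $Rx+1/x$ and upper bound 1. Let $s=\sqrt R$ and $s_k=1+k/n$. For a bit string $\beta_0,\dots,\beta_{n-1}$, give buffer $k$ the lower bound $1/s_k$ if $\beta_k=1$, and $1/2$ otherwise. Then
$$F(R)=2ns+\sum_{k=0}^{n-1}\beta_k\frac{\max(s-s_k,0)^2}{s_k}\le5n.$$
If two strings first differ at position $k$, their values at $s=s_{k+1}$ differ by at least $1/(2n^2)$. When $20n^3\epsilon<1$, they cannot share an encoding. So $2^n$ different encodings are needed. ∎

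## VI. CONCLUDING REMARKS

The results are theoretical. The algorithm has not been implemented, and the exponents in its time bound are large. We have not improved the analysis of SBWS itself. Maximum delay is covered only insofar as weighted delay is its Lagrangian subproblem.

Two directions remain. First, changing a sink weight changes $r_i$ along a whole path, and so costs one edit per component of that path. It would be useful to support such changes, and changes of the branching structure, in polylogarithmic time. Second, the form (5) is much smaller than our tables. A way to compose blocks directly in a form of this kind could make the method practical.

## APPENDIX
## PROOFS OF LEMMAS

*Proof of Lemma 1:* Write $y_j=\log x_j$ for all nodes, including the ports. For a free node $j$, let
$$P=\sum_{t:\,v(t)=j}\kappa_tb_te^{\kappa_t(y_j-y_{u(t)})},\qquad Q=\sum_{t:\,u(t)=j}\kappa_tb_te^{\kappa_t(y_{v(t)}-y_j)}.$$
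Both sums are nonempty, and $\partial\Phi/\partial y_j=P-Q$. Start with all free coordinates equal to $z_1$, and sweep repeatedly through the free nodes with the update

$$y_j\leftarrow y_j+\frac{\operatorname{Log}Q-\operatorname{Log}P}{2p}.\tag{9}$$

For a simple network with $p=1$, this is the step of GWSA.

First let $z$ be real. As a function of $y_j$, $\log P-\log Q$ increases from $-\infty$ to $\infty$ with slope at most $2p$. So (9) moves toward the minimizer in that coordinate without passing it, and it strictly decreases $\Phi$ unless $P=Q$.

The iterates stay in a compact set, and a sweep is a continuous map. Hence a sweep does not decrease $\Phi$ at any accumulation point of the iterates. Such a point is stationary, so the iterates converge to $y(z)$.

Now let $z\in\Omega$, and let $\alpha$ and $\beta$ be the least and greatest imaginary parts of its coordinates. We claim that all imaginary parts remain in $[\alpha,\beta]$. Suppose this holds before an update, and let $\theta=\operatorname{Im}y_j$.

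Every term of $P$ has argument in $[p(\theta-\beta),p(\theta-\alpha)]$. This interval contains 0 and has length less than $\pi$. So $P\ne0$, and its principal argument lies in the same interval. Similarly, $\arg Q\in[p(\alpha-\theta),p(\beta-\theta)]$.

Therefore (9) changes $\theta$ by an amount in $[\alpha-\theta,\beta-\theta]$, which proves the claim. Also, $P$ and $Q$ avoid $(-\infty,0]$, so every iterate is holomorphic on $\Omega$.

Let $y_j^{(m)}$ be the value after $m$ sweeps, and let $f_m=\exp(\mathrm{i}\,y_j^{(m)})$. By the claim, the $|f_m|$ are locally uniformly bounded above and away from zero. The $f_m$ converge on $\mathbb R^k$, and a holomorphic function on the convex domain $\Omega$ is determined by its values there. By Montel's theorem, they converge locally uniformly on $\Omega$ to a function without zeros.

Thus $dy_j^{(m)}=-\mathrm{i}\,df_m/f_m$ converges locally uniformly. Since $y_j^{(m)}(0)$ converges, so does $y_j^{(m)}$. The limit is the required extension.

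Finally, for real $z$ and $v$ and small $\tau>0$, we have $|\operatorname{Im}y_j(z+\mathrm{i}\tau v)|\le\tau\|v\|_\infty$. Dividing by $\tau$ and letting $\tau\to0$ gives $|\nabla y_j(z)\cdot v|\le\|v\|_\infty$. ∎

*Proof of Lemma 2:* By scaling, let $R_*=1$. Put $J=\lceil\log_2\rho\rceil$, and split $\nu$ over $[0,1)$, the intervals $[2^j,2^{j+1})$ for $0\le j<J$, and $[2^J,\infty)$.

Consider a bounded piece with midpoint $m$. For $t$ in its closure and $R\ge1$, we have $|m-t|\le(R+m)/3$. Also,
$$\frac1{R+t}-\sum_{s=0}^{q-1}\frac{(m-t)^s}{(R+m)^{s+1}}=\Big(\frac{m-t}{R+m}\Big)^q\frac1{R+t}.$$
So this polynomial in $t$ approximates $1/(R+t)$ to relative error $3^{-q}$.

By Carathéodory's theorem for cones, some nonnegative measure with at most $q$ atoms in the closed piece has the same moments as $\nu$ in orders $0,\dots,q-1$. The two measures give the polynomial the same integral. Their integrals of $1/(R+t)$ therefore agree to relative error $2\cdot3^{-q}/(1-3^{-q})\le3^{1-q}$.

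On the last piece, put $\tau=2^J/t\in(0,1]$ and $\bar R=2^J/R\ge1$. Then
$$\frac1{R+t}=\frac1t\cdot\frac{\bar R}{\bar R+\tau}.$$
Apply the argument for $[0,1)$ to the finite measure $d\nu(t)/t$ in the variable $\tau$. An atom at $\tau>0$ corresponds to an atom in $t$, and an atom at $\tau=0$ adds to $\sigma$.

Taking $q=\lceil\log_3(3/\epsilon)\rceil$ and summing over the $J+2$ pieces proves the lemma. ∎

*Proof of Lemma 3:* Fix all variables but one at real values, and let $c$ be the midpoint of the remaining side. Apply the Borel–Carathéodory inequality to $\mathrm{i}(u-u(c))$ on the disk of radius $3/(4p)$ about $c$. It gives $|u-u(c)|\le2\pi$ on the disk of radius $1/(2p)$. The latter disk contains the Bernstein ellipse of parameter 3 for that side.

If a function is analytic and bounded by $V$ in the ellipse of parameter $\varrho$, its Chebyshev interpolant of degree $M$ has error at most $4V\varrho^{-M}/(\varrho-1)$ [19, Theorem 8.2]. Here this is less than $13\cdot3^{-M}$.

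The interpolation operator has norm at most $1+(2/\pi)\ln(M+1)\le M$ [19, Theorem 15.2]. Interpolating one variable at a time gives error at most $13dM^{d-1}3^{-M}$ for exact data. Errors in the data are multiplied by at most $M^d$. ∎

*Proof of Lemma 4:* The block is a network of degree $p$ with ports $1/R$, $C$ and $1$. Let the imaginary parts of $\log R$ and $\log C$ be at most $\theta<\pi/(4p)$ in absolute value. By Lemma 1, $|\operatorname{Im}y_j|\le\theta$ for all $j$.

The responses are positive combinations of the following terms:

- $1$, $C$ and $x_j$, for $\mathcal C_A$;
- $R$ and $1/x_j$, for $\mathcal R_A$;
- $x_j/x_i$, $C/x_i$, $1/x_i$ and $x_i$, for $\mathcal E_A$.

All these terms have arguments in $[-2\theta,2\theta]$, and $2\theta<\pi/2$. This gives the hypotheses of Lemma 3. The same lists and Lemma 1 give the Lipschitz constants.

Now let $R,C\in J_A$, so that $R,C\le3NKX$. A penalty is increasing for $x_i>K$ and decreasing for $x_i<1/K$.

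Suppose the largest optimal size $x_i$ exceeds $X$. Then $C_i+g_i\le6NKx_i$. Stationarity gives $P_i\le Q_i$, so
$$x_i^2\le r_i(C_i+g_i)/a_i\le6NK^3x_i,$$
a contradiction.

Suppose the smallest optimal size is $x_i=1/u$ with $u>X$. Then $R_i\le4NKu$. Stationarity gives $Q_i\le P_i$, so
$$u^2\le(c_iR_i+a_i)/(r_ig_i)\le5NK^4u,$$
again a contradiction. So all sizes lie in $[1/X,X]$.

Each component or sink therefore adds at most $Z$ to a capacitance or a resistance, which gives the upper bounds. Each of $\mathcal C_A$ and $\mathcal R_A$ contains one of the terms $C$, $R$, $c_jx_j$ or $r_j/x_j$, which gives the lower bounds.

For the derivative, let $\pi_i(y_i)$ be the penalty, a convex function that may be zero. Differentiate $P_i-Q_i+\pi_i'=0$ with respect to $\log R$, writing a dot for this derivative:
$$(P_i+Q_i+\pi_i'')\,\dot y_i=Q_i\frac{\dot C_i}{C_i+g_i}-x_ic_i\dot R_i.$$
By Lemma 1, $|\dot C_i|\le C_i$ and $|\dot R_i|\le R_i$. Hence
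$$|\dot y_i|\le1-\frac{a_ix_i}{P_i+Q_i}.$$
We have $a_ix_i\ge1/(KX)$ and $P_i+Q_i\le11NK^2X^2$. Since $11NK^3\le X$, it follows that $|\dot y_i|\le1-\gamma$. For fixed $C$, $\mathcal C_A$ is a nonnegative combination of sizes and constants, so the same bound holds for its logarithmic derivative. ∎

*Proof of Lemma 6:* Let $\varphi$ be the map in the proof of Lemma 5, and let $s^*$ be its fixed point. Then $s-\varphi(s)$ has the sign of $s-s^*$ and absolute value at least $\gamma|s-s^*|$.

Clipping does not increase the error in Step 4, so the lookup in Step 5 is within $2\omega$ of $\varphi(s)$. The comparison is thus correct whenever $|s-s^*|>2\omega/\gamma$. It follows that $\mathit{lo}\le s^*+2\omega/\gamma$ and $\mathit{hi}\ge s^*-2\omega/\gamma$ throughout. At termination, $s$ has error at most $2\omega/\gamma+\delta\le3\omega/\gamma$, and $t$ has error at most $4\omega/\gamma$.

By Lemma 4, each lookup in the formulas of Lemma 5 has error at most $\omega+8\omega/\gamma$. Forming a sum of positive numbers does not increase the largest error in their logarithms. After rounding, each table entry has error at most $10\omega/\gamma$. The same bound holds for a shunt. It also holds for a component with $\omega=\delta$, by bisection on $\log x_i\in[-\log X,\log X]$.

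For $M\ge15$ we have $26M3^{-M}\le\delta$. By Lemma 3, the new table has error at most
$$10M^2\omega/\gamma+2\delta\le\Gamma\omega.$$
There are $O(p^2\ell^2M^2)$ entries, and each needs $O(M)$ lookups or bisection steps. This gives the time bound. ∎

*Proof of Lemma 7:* Let $D'$ be the new cost, so that $D'\ge D$ everywhere. Each $C_i+g_i$, and $C_0$, grows by at most $2N\xi$. On sizes in $[1/K,K]$, we therefore have
$$D'-D\le\Delta:=3N^2K^2\xi,\qquad D\ge K^{-3}.$$
This proves the assertions about costs.

Let $x^*$ and $x'$ minimize $D$ and $D'$. Let $T_t$ be the value of term $t$ of $D$ at $x^*$, and let $u_t$ be the change in its logarithm from $x^*$ to $x'$. Stationarity gives $\sum_tT_tu_t=0$, so
$$\sum_tT_t(e^{u_t}-1-u_t)=D(x')-D(x^*)\le\Delta.$$

Each component is linked to the component just upstream of it, or to the source, by a term with $T_t\ge K^{-4}$. Since $e^u-1-u\ge\min(u^2,1)/3$ and $3K^4\Delta<1$, these terms satisfy $|u_t|\le\sqrt{3K^4\Delta}$. Summing along the path from the source gives
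$$|\log(x_i'/x_i^*)|\le N\sqrt{3K^4\Delta}=\epsilon/4.\qquad∎$$
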